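# A Law of the Iterated Logarithm for Commission and Omission Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Event streams are often corrupted in stretches: inside certain time windows, events are deleted or inserted arbitrarily. The existing guarantee for this model charges each window in proportion to its length. We ask for the least possible charge when the positions and lengths of the windows are unknown. Consider a periodic Poisson model observed for $L$ periods, of which a fraction at most $\eta<1/2$ is contaminated. We show that the optimal charge for a long window of length $\ell$ is
$$\frac{\sigma\sqrt{2\ell\log\log\ell}}{(1-2\eta)L},$$
where $\sigma^2$ is the Cramér–Rao variance per period. The charge doubles if the windows can be placed after seeing the stream. One estimator attains both constants, up to an arbitrarily small loss, for all lengths at once. Neither constant can be lowered, even with unlimited data. The same analysis gives the exact distance at which two classes of streams become distinguishable.

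## 1 Introduction

A viewing log, a purchase history or a patient record is a stream of time stamps, and its errors tend to come in stretches. A logger fails for an afternoon, a holiday changes a household's habits for a week, or a script injects clicks for a month. Following Liu and Hauskrecht (2021), the missing events are called omission outliers and the spurious ones commission outliers.

Zhang, Fang and Yu (2025) allow both kinds of outlier inside randomly placed windows that cover a fraction $\eta$ of the time. They weight each inter-event gap in the likelihood. For one stream and a model of fixed dimension, their error bound is $O_p(\eta+L^{-1/2})$, so a window of length $\ell$ is charged a multiple of $\ell/L$. This order comes from the method itself. The calculation behind their Theorem 3 shows that rescaling the intensity inside the windows moves the expected weighted gradient by a nonzero multiple of $\eta$.

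Other related work falls into two groups. The first builds robust intensity estimators from pairwise tests (Birgé, 2007). In this line, Baraud and Romon (2026) allow a small number of points to be added or removed. The second group studies untrusted batches. If a fraction $\eta$ of batches of size $\ell$ is corrupted, the optimal bias has order $\eta/\sqrt\ell$ (Qiao and Valiant, 2018). Ng, Berrett and Yu (2026) treat unequal batch sizes up to polylogarithmic factors. In the batch setting a corrupted stretch costs about $\sqrt\ell/L$, but the partition into batches is known.

A stream comes with no such partition. This leads to our question: *what is the least that an estimator must pay for a window of length $\ell$, if it has to cope with all lengths at once?* The batch results suggest $\sqrt\ell$. We show that no estimator achieves this order, and that the answer is the boundary in the law of the iterated logarithm, with its constant.

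The contributions are as follows.

(a) We construct a test and an estimator whose charge for a long window is proportional to $\sqrt{2\ell\log\log\ell}$. They do not need the number, positions or lengths of the windows, and they work for every $\eta<1/2$.

(b) We construct a contamination that removes a little Fisher information at each of many time scales. It shows that the constants in (a) are optimal.

(c) We deduce an exact minimax risk and an exact classification threshold.

| Scope | Result | Message |
|---|---|---|
| Classification | Theorem 1 | a robust test between two classes |
| Estimation | Theorem 2 | a charge of order $\sqrt{\ell\log\log\ell}$ per window |
| Non-identifiability | Theorem 3 | a matching contamination |
| Optimality | Theorem 4, Corollaries 1–2 | the constants are exact |

*Table 1. Guide to the results.*

Three earlier ideas are used. Our basic recursion is a two-sided version of the traffic clipper of Chang, Cruz, Le Boudec and Thiran (2002). Each stage of our contamination is a variant of Huber's (1965) least favourable pair. The passage from tests to an estimator follows Le Cam (1973) and Birgé (2007).

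Section 2 sets up the problem, Section 3 describes the method, Section 4 states the results and Section 5 concludes. All proofs are in the supplement.

**Notation.** Put $\mathrm{LL}(x)=\log\log\max(x,e^e)$ and
$$\varphi(\ell)=\sqrt{2\ell\,\mathrm{LL}(\ell)}.$$
The function $\varphi(\ell)/\sqrt\ell$ is nondecreasing and $\varphi(\ell)/\ell$ is decreasing. We write $\Phi$ for the standard normal distribution function and $[x]_M$ for the projection of $x$ onto $[-M,M]$. For an interval $J$ of indices, $y_J$ is the corresponding subvector of $y$. The norm of a signed measure is its total absolute mass. Constants $C$ may change from line to line and depend only on the model, the target, $\eta$ and the tuning parameter $\epsilon$.

## 2 Preliminary

### 2.1 Data description

Time is measured in periods. The clean stream is a Poisson process on $[0,L]$, where $L$ is an integer, with intensity
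$$\lambda_B(t)=B^\top\kappa(t),\qquad B\in\mathcal B\subset\mathbb R^H.$$
Here $\kappa$ is a known vector of 1-periodic basis functions. Several streams of one class can be concatenated into a single stream. We write $P_B$ for the law of one period.

The target is $\theta(B)=a^\top B$ with $a\ne0$, for example one coefficient or the intensity at a given time. Define
$$I(B)=\int_0^1\frac{\kappa\kappa^\top}{\lambda_B},\qquad \sigma(B)^2=a^\top I(B)^{-1}a,\qquad d(B,B')=2\big\|\sqrt{\lambda_B}-\sqrt{\lambda_{B'}}\big\|_{L^2[0,1]}.$$

### 2.2 Event outliers

A contamination chooses finitely many disjoint time intervals, the *windows*, with lengths $\ell_1,\dots,\ell_m\ge0$. Inside them it may delete events and insert finitely many new ones, with full knowledge of the clean stream. Only the resulting stream is observed. There are two types.

- **Oblivious** ($\nu=1$). The windows have an arbitrary law but are independent of the clean stream. This formalizes the random placement of Zhang, Fang and Yu.
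- **Adaptive** ($\nu=2$). The windows may depend on the clean stream.

The *cost* of the windows is
$$w=\sum_{j=1}^m\varphi(\ell_j).$$

### 2.3 Challenges

A median over blocks of length $h$ charges a short window about $\sqrt h$ and a long one about $\ell/\sqrt h$. No single block length suits all windows, so we must clip at every scale.

Clipping at $C\sqrt\ell$ loses a fixed share of the signal at each scale. Thresholds high enough never to affect clean data bring in a factor $\sqrt{\log L}$. The right thresholds lie between these, so they act on clean data a number of times proportional to $L$. We must show that this preserves almost all of the signal and creates no spurious drift.

## 3 Multiscale Clipping Approach

### 3.1 The clipper

Let $\psi$ be strictly increasing on $[0,\infty)$ with $\psi(0)=0$. For $y\in\mathbb R^n$, put $Z_0=0$ and
$$Z_t=\min\big\{U_t,\ \max\{D_t,\ Z_{t-1}+y_t\}\big\},\tag{1}$$
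$$U_t=\min_{0\le s<t}\{Z_s+\psi(t-s)\},\qquad D_t=\max_{0\le s<t}\{Z_s-\psi(t-s)\}.$$
The *clipped sum* is $F(y)=Z_n$. The recursion adds up the $y_t$ but never lets $k$ consecutive terms contribute more than $\psi(k)$ in absolute value. It takes $O(n^2)$ operations.

**Lemma 1.**

(i) We have $|Z_t-Z_s|\le\psi(t-s)$ for $s\le t$. The function $F$ is odd, and in each coordinate it is nondecreasing and 1-Lipschitz.

(ii) Replacing $k$ consecutive coordinates by zeros changes $F$ by at most $\psi(k)$. Deleting zeros from either end of $y$ does not change $F$.

(iii) If $|F(y_J)|<\psi(|J|)$ for every interval $J\ni i$, then $\partial F/\partial y_i=1$ at $y$.

Part (ii) bounds the effect of a window. Part (iii) says that an observation counts in full unless some interval around it reaches the boundary. This is where the iterated logarithm enters.

### 3.2 Scores

Fix $\eta\in(0,1/2)$ and a tuning parameter $\epsilon\in(0,(1-2\eta)/6)$. The constants $M,h,d_0,A$ used below are chosen in Section 4.

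Cut the stream into $n=\lfloor L/h\rfloor$ blocks of $h$ periods. For $B\ne B'$, let $\Lambda_i$ be the log-likelihood ratio of $B$ against $B'$ on block $i$. Let $G$ be its distribution function under the mixture $\bar P=(P_B^{\otimes h}+P_{B'}^{\otimes h})/2$. With auxiliary independent uniform variables $V_i$, set
$$\omega_i=(1-V_i)G(\Lambda_i-)+V_iG(\Lambda_i),\qquad y_i=[\Phi^{-1}(\omega_i)]_M.$$
Under $\bar P$ the score $y_i$ has the law $\Gamma$ of a standard normal variable projected onto $[-M,M]$. Since $\Gamma$ is symmetric and $F$ is odd, clipping produces no drift under this reference law.

Let $\mu$ be the mean of $y_i$ for a clean block with parameter $B$. We run the clipper with
$$\psi(k)=(1+\epsilon)\{A\sqrt k+\varphi(k)+\mu k\}.\tag{2}$$

### 3.3 Computation

Fix an order $(B,B')$ for each pair of distinct parameters, and let $\tilde y$ be the scores of the observed stream. The test statistics are
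$$T(B,B')=\sqrt h\,F(\tilde y),\qquad T(B',B)=-T(B,B'),\qquad T(B,B)=0.$$
A positive value of $T(B,B')$ favours $B$. For estimation, put $\gamma=\frac12-\eta-3\epsilon>0$ and $\underline d=\min(d,d_0)$.

**Algorithm 1.**

1. Take a maximal $L^{-1/2}$-separated subset $\mathcal N$ of $\mathcal B$ in the Euclidean norm.
2. For $B\in\mathcal N$, compute
$$r(B)=\max_{B'\in\mathcal N}\Big\{\gamma\,\underline d(B,B')-\frac{T(B,B')}L\Big\},\qquad \Delta(B)=\frac{(1+\epsilon)\sigma(B)\,r(B)}{2\gamma}.$$
3. Maximize $\theta(B)-\Delta(B)$ over those $B\in\mathcal N$ with $r(B)<\gamma d_0$, with $\max\emptyset=-\infty$. Output the projection $\hat\theta$ of the maximum onto the interval $\theta(\mathcal B)$.

The quantity $r(B)$ measures how much contamination is needed to explain the data if $B$ is true. We show that the retained intervals $\theta(B)\pm\Delta(B)$ always have a common point, and step 3 finds one.

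## 4 Theoretical results

The following assumptions hold throughout.

**Assumption 1.** The set $\mathcal B$ is compact and convex with nonempty interior. The basis functions are bounded and linearly independent in $L^2[0,1]$, and $\inf_{B,t}\lambda_B(t)>0$.

Since $d^2=4\int(\lambda_B-\lambda_{B'})^2/(\sqrt{\lambda_B}+\sqrt{\lambda_{B'}})^2$, Assumption 1 gives, uniformly on $\mathcal B$,
$$d(B,B')\asymp\|B-B'\|,\qquad d(B,B')^2=(1+O(d))\,(B-B')^\top I(B)(B-B').\tag{3}$$
It also makes $\sigma$ Lipschitz.

**Assumption 2.** Almost surely, $\sum_j\ell_j\le\eta L$.

Only the upper bound $\eta$ has to be known. The next two lemmas show that neither the scores nor the clipper lose much signal.

**Lemma 2.** There are $M\ge1$, an integer $h$ and $d_0>0$ such that the following hold for all $B\ne B'$.

(i) For a clean block, the law of $y_i$ under $B$ and the law of $-y_i$ under $B'$ both stochastically dominate $\Gamma$ and have mean $\mu$.

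(ii) $\mu\ge(1-\epsilon)\sqrt h\,\underline d(B,B')/2$.

(iii) If $d(B,B')\le d_0$, then $|\theta(B)-\theta(B')|\le(1+\epsilon)\min\{\sigma(B),\sigma(B')\}\,d(B,B')$.

**Lemma 3.** There is $A=A(\epsilon,M)$ with the following property. Let $Q$ be a law on $[-M,M]$ that stochastically dominates $\Gamma$ and has mean $\mu$, and define $\psi$ by (2). Suppose that $y\in\mathbb R^n$ has independent coordinates, of which $n_0$ are identically zero and the rest have law $Q$. Then
$$\mathbb EF(y)\ge(1-\epsilon)\mu(n-n_0).$$

We fix these constants from now on. None of them depends on $L$ or $\nu$.

**Theorem 1.** Let $B$ be the true parameter, and let $B'\ne B$ and $x>0$. Under any contamination of type $\nu$, with probability at least $1-e^{-x^2}$,
$$T(B,B')\ge\big(\tfrac12-\eta-2\epsilon\big)L\,\underline d(B,B')-(1+\epsilon)^2\nu w-C\big(m+1+x\sqrt L\big).$$

**Theorem 2.** Let $B$ be the true parameter. Under any contamination of type $\nu$, Algorithm 1 satisfies
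$$|\hat\theta-\theta(B)|\le\frac{(1+\epsilon)^3\,\nu\,\sigma(B)}{(1-2\eta-6\epsilon)L}\sum_{j=1}^m\varphi(\ell_j)+C\frac mL+\frac{\zeta}{\sqrt L},\tag{4}$$
where $\mathbb P(\zeta>x)\le Ce^{-x^2/C}$ for all $x>0$.

To compare (4) with the rate $\eta+L^{-1/2}$, suppose that the windows have total length $\eta L$ and mean length $\bar\ell\ge1$. Since $\varphi(\ell)\le\varphi(\bar\ell)(1+\ell/\bar\ell)$, the error is
$$O_p\Big(\eta\sqrt{\mathrm{LL}(\bar\ell)/\bar\ell}+L^{-1/2}\Big).$$
The estimator is therefore consistent whenever $\bar\ell\to\infty$, even if 49% of the time is contaminated.

**Remark 1.** The term $m/L$ cannot be dropped. If $\lambda_{B'}\ge\lambda_B$, insert an independent Poisson stream of intensity $\lambda_{B'}-\lambda_B$ and put each new event in its own window of negligible length. This oblivious contamination turns $B$ into $B'$. A bound in terms of $\eta$ alone thus requires some restriction on the windows.

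We now turn to optimality. Let $\mathcal A_\nu(\eta,\beta)$ be the set of contaminations of type $\nu$ that satisfy Assumption 2 and, almost surely,
$$\sum_j\sqrt{1+\ell_j}\le\beta L.$$
If a window cost only $\sqrt{1+\ell}$, the bias over this class would be $O(\beta)$. The true scale is
$$\bar\beta=\beta\sqrt{2\log\log(1/\beta)}.$$
In Theorems 3–4 and Corollary 2, limits are taken as $\beta\to0$ and $L\beta^2\to\infty$, with $\eta$ fixed. The sample size $L$ may grow arbitrarily fast.

**Theorem 3.** Let $B$ be interior to $\mathcal B$, let $v^\top I(B)v=1$, and let $c\in(0,1)$. Put
$$\delta=\frac{c\,\nu\bar\beta}{1-2\eta},\qquad B_\pm=B\pm\delta v.$$
There are contaminations of $B_+$ and $B_-$ in $\mathcal A_\nu(\eta,\beta)$ such that the total variation distance between the two observed laws tends to zero.

**Theorem 4.** With the infimum taken over all estimators, possibly randomized,
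$$\inf_{\hat\theta}\ \sup_{B\in\mathcal B}\ \sup_{\mathcal A_\nu(\eta,\beta)}\mathbb E|\hat\theta-\theta(B)|=(1+o(1))\,\frac{\nu\max_{\mathcal B}\sigma}{1-2\eta}\,\beta\sqrt{2\log\log(1/\beta)}.$$

The iterated logarithm here belongs to the bias, and more data do not remove it. Together with Theorem 2, the next corollary answers the question of Section 1.

**Corollary 1.** Let $c<1$, $C_1<\infty$ and $\alpha_L\to0$. No sequence of estimators satisfies
$$\mathbb E|\hat\theta-\theta(B)|\le\mathbb E\Big[\frac{c\,\nu\,\sigma(B)}{(1-2\eta)L}\sum_j\varphi(\ell_j)+C_1\frac mL\Big]+\alpha_L$$
for all large $L$, all $B$, and all contaminations of type $\nu$ that obey Assumption 2.

**Corollary 2.** The critical distance for classification under $\mathcal A_\nu(\eta,\beta)$ is
$$d^*=\frac{2\nu\bar\beta}{1-2\eta}.$$
If $c>1$ and $\epsilon$ is small enough, the sign of $T$ separates any two classes at distance at least $cd^*$, with error probabilities tending to zero. If $0<c<1$, the classes $B_\pm$ of Theorem 3 are at distance $(c+o(1))d^*$, and the two worst-case error probabilities of any test sum to at least $1-o(1)$.

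## 5 Conclusion

For periodic Poisson streams, the optimal charge for a long contaminated window is $\nu\sigma\sqrt{2\ell\log\log\ell}/((1-2\eta)L)$. An oblivious window can replace a typical stretch by one on the iterated-logarithm boundary. An adaptive window can move a stretch from one side of the boundary to the other, which explains the factor two.

The results assume a correctly specified Poisson model. The lower bound uses deletions and insertions together, and it lets the contamination choose the law of the windows. We have not determined the charge for a single type of outlier or for self-exciting processes. Algorithm 1 compares $O(L^H)$ pairs and the limits are approached slowly, so we make no claim about numerical performance.

---

# Supplement

Section A proves the upper bounds, Section B the lower bounds and their consequences, and Section C Lemmas 1–3.

## A Proof of Theorems 1–2

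**Proof of Theorem 1.** If the pair was ordered as $(B',B)$, replace all scores by their negatives. By Lemmas 1(i) and 2(i), we may then assume that $T(B,B')=\sqrt hF(\tilde y)$, and that under $B$ the clean scores $y_i$ dominate $\Gamma$ and have mean $\mu$.

Window $j$ meets $k_j\le\ell_j/h+2$ consecutive blocks. Hence
$$k_*:=\sum_jk_j\le\eta L/h+2m.$$
Let $y^{(1)}$ be $y$ with all these blocks set to zero, and let $y^{(2)}=y$. Setting the same blocks of $\tilde y$ to zero also gives $y^{(1)}$. Applying Lemma 1(ii) one window at a time, we get
$$|F(\tilde y)-F(y^{(\nu)})|\le\nu\sum_j\psi(k_j).$$

Let $E$ be the mean of $F(y^{(\nu)})$ under $B$, with the windows treated as fixed, and put $\xi=E-F(y^{(\nu)})$. Lemma 3 gives $E\ge(1-\epsilon)\mu\{n-(2-\nu)k_*\}$. For either value of $\nu$,
$$F(\tilde y)\ge(1-\epsilon)\mu n-2(1+\epsilon)\mu k_*-\nu(1+\epsilon)\sum_j\{A\sqrt{k_j}+\varphi(k_j)\}-\xi.$$
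Since $\mu\le M$, the first two terms together are at least $(1-2\eta-2\epsilon)\mu L/h-C(m+1)$.

As $\ell\to\infty$, we have $\sqrt h\,\varphi(\ell/h+2)\sim\varphi(\ell)$ and $\sqrt\ell=o(\varphi(\ell))$. Therefore
$$\sqrt h\,\{A\sqrt{k_j}+\varphi(k_j)\}\le(1+\epsilon)\varphi(\ell_j)+C.$$
With Lemma 2(ii), we obtain the pathwise inequality
$$T(B,B')\ge(\gamma+\epsilon)L\,\underline d(B,B')-(1+\epsilon)^2\nu w-C(m+1)-\sqrt h\,\xi.\tag{5}$$

If $\nu=2$, then $\xi$ does not involve the windows. If $\nu=1$, we condition on the windows, which does not change the law of the clean scores. In both cases $\xi$ is a centred function of at most $L/h$ independent variables, each of which can change it by at most $2M$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P_B\big(\sqrt{h/L}\;\xi>x\big)\le e^{-x^2/(2M^2)}.\tag{6}$$
Together, (5) and (6) prove the theorem. ∎

**Proof of Theorem 2.** Choose $B_0\in\mathcal N$ with $\|B_0-B\|\le L^{-1/2}$. Let $\xi_{B'}$ be the variable $\xi$ for the pair $(B_0,B')$, centred under $B_0$. Put
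$$\zeta_0=\max_{B'\in\mathcal N\setminus\{B_0\}}\Big(\sqrt{h/L}\;\xi_{B'}-\epsilon\sqrt L\,\underline d(B_0,B')\Big)_+,$$
with $\zeta_0=0$ if there is no such $B'$. Inequality (5) is pathwise, so it holds for $B_0$ whichever parameter generated the data. Thus
$$r(B_0)\le\frac{(1+\epsilon)^2\nu w+C(m+1)}L+\frac{\zeta_0}{\sqrt L}.\tag{7}$$

*The stochastic term.* By (3) and compactness, $\underline d(B_0,B')\ge\|B_0-B'\|/C$. The set $\sqrt L\,\mathcal N$ is 1-separated in $\mathbb R^H$. So (6) gives
$$\mathbb P_{B_0}(\zeta_0>x)\le e^{-x^2/(2M^2)}\sum_{B'\in\mathcal N}e^{-L\|B'-B_0\|^2/C}\le Ce^{-x^2/(2M^2)}.$$
Under $B_0$, the likelihood ratio of $B$ against $B_0$ for the clean stream has second moment
$$\exp\Big\{L\int_0^1(\lambda_B-\lambda_{B_0})^2/\lambda_{B_0}\Big\}\le C.$$
By Cauchy–Schwarz, $\mathbb P_B(\zeta_0>x)\le Ce^{-x^2/(4M^2)}$. For $\nu=1$, these steps are carried out conditionally on the windows.

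*The case $r(B_0)<\gamma d_0$.* Let $B'$ be any parameter retained in step 3. Antisymmetry of $T$ gives
$$2\gamma\,\underline d(B_0,B')\le r(B_0)+r(B')<2\gamma d_0.$$
Hence $\underline d=d$ for this pair. Since $r\ge0$, Lemma 2(iii) yields
$$|\theta(B_0)-\theta(B')|\le\Delta(B_0)+\Delta(B').$$
It follows that $|\hat\theta-\theta(B_0)|\le\Delta(B_0)$. Both $\theta$ and $\sigma$ are Lipschitz and $r(B_0)$ is bounded, so
$$|\hat\theta-\theta(B)|\le\frac{(1+\epsilon)\sigma(B)}{2\gamma}\,r(B_0)+\frac C{\sqrt L}.$$
Now (7) gives (4) with $\zeta=C(1+\zeta_0)$.

*The case $r(B_0)\ge\gamma d_0$.* Since $\varphi(\ell)=o(\ell)$, we have $(1+\epsilon)^2\nu w\le\gamma d_0L/2+Cm$. Then (7) forces
$$C(m+1)/L+\zeta_0/\sqrt L\ge\gamma d_0/2.$$
The error never exceeds the length of $\theta(\mathcal B)$, so (4) holds after enlarging $C$. ∎

## B Proof of Theorems 3–4

The main step is to make two nearby parameters exactly indistinguishable on one long block.

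**Proposition 1.** Let $B$ and $v$ be as in Theorem 3, let $B_\pm=B\pm\delta v$, and let $\delta\to0$. There are an integer $p=\delta^{-o(1)}$ and contaminations of type $\nu$ of $P_{B_+}^{\otimes p}$ and $P_{B_-}^{\otimes p}$ that produce the same law. Their windows consist of whole periods, and under both parameters
$$\mathbb E\sum_j\sqrt{1+\ell_j}\le(1+o(1))\frac{p\,\delta}{\nu\sqrt{2\log\log(1/\delta)}}.$$

**Proof.** Put
$$K=\Big\lfloor\frac{\log(1/\delta)}{(\log\log(1/\delta))^2}\Big\rfloor,\qquad R=K^3,\qquad p=R^K,$$
and define $g$ by $1-\Phi(g)=2/K$. Then $p=\delta^{-o(1)}$ and $g\sim\sqrt{2\log K}\sim\sqrt{2\log\log(1/\delta)}$.

A block of level 0 is one period. A block of level $k$ consists of $R$ consecutive blocks of level $k-1$. Let $P_k$ be the law of a clean block of level $k$ under $B$.

*Step 1: shrinking the score.* All moments in this step are taken under $B$. Put $f=v^\top\kappa/\lambda_B$. For one period with events $t_i$, define
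$$S_0=\sum_if(t_i)-\int_0^1f\lambda_B.$$
This variable has mean 0, variance 1 and a finite fourth moment.

Given $S_{k-1}$, let $X_k$ be its sum over the $R$ sub-blocks of a block of level $k$. Define
$$\tau_k=\|X_k\|_2,\qquad f_k^\pm=\frac{\mathbf 1\{\pm X_k>g\tau_k\}}{P_k(\pm X_k>g\tau_k)},\qquad S_k=X_k-\frac{\tau_k}K(f_k^+-f_k^-).$$
Each $S_k$ has mean zero. Put $c_4=\max(16,\mathbb ES_0^4)$. We show by induction that, for small $\delta$, we have $f_k^\pm\le K$ and the kurtosis $\mathbb ES_k^4/\|S_k\|_2^4$ is at most $c_4$.

Suppose that the kurtosis bound holds for $S_{k-1}$. The Berry–Esseen theorem gives
$$P_k(\pm X_k>g\tau_k)\ge2/K-c_4^{3/4}R^{-1/2}\ge1/K,$$
so $f_k^\pm\le K$. As $g\ge1$, this implies $|S_k|\le|X_k|$. It also implies $\|S_k-X_k\|_2^2\le2\tau_k^2/K$, so $\|S_k\|_2^2\ge\tau_k^2/2$. The kurtosis of $X_k$ is at most $3+c_4/R\le4$. Hence that of $S_k$ is at most 16, which completes the induction.

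We have $\mathbb E[\pm X_kf_k^\pm]\ge g\tau_k$ and $\mathbb E(f_k^\pm)^2\le K$. Expanding the square gives
$$\|S_k\|_2^2\le\tau_k^2\{1-(4g-2)/K\}.$$
Put $s_k=\|S_k\|_2/R^{k/2}$. Then
$$\tau_k=s_{k-1}R^{k/2},\qquad s_k\le\Big(1-\frac{2g-1}K\Big)^k.\tag{8}$$

*Step 2: the contamination.* Put $\pi_k=\delta\tau_k/K$. Under $B_\pm$, treat the levels $k=1,\dots,K$ in order. Independently for each block of level $k$, replace its content by a fresh draw from $f_k^\mp P_k$, with probability
$$2\pi_k\quad\text{if }\nu=1,\qquad\qquad \pi_k\,f_k^\pm(\text{current content})\quad\text{if }\nu=2.$$
Both probabilities are at most $\delta\tau_k\le1$.

This operation adds an increment to the law $Q$ of the block. The increment is linear in $Q$, with operator norm at most $2\delta\tau_k$. At $Q=P_k$ it equals $2\pi_k(f_k^\mp-1)P_k$ if $\nu=1$, and $\pi_k(f_k^\mp-f_k^\pm)P_k$ if $\nu=2$. In both cases the increment for $B_+$ minus the increment for $B_-$, evaluated at $P_k$, is
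$$2\pi_k(f_k^--f_k^+)P_k=2\delta(S_k-X_k)P_k.\tag{9}$$

*Step 3: the resulting laws.* Let $Q_k^\pm$ be the law of a block of level $k$ after stage $k$. Put
$$u_k=\max_\pm\|Q_k^\pm-P_k\|,\qquad e_k=\|Q_k^+-Q_k^--2\delta S_kP_k\|.$$
The density of $Q_0^\pm$ with respect to $P_0$ is $\prod_i(1\pm\delta f(t_i))\exp(\mp\delta\int f\lambda_B)$. For small $\delta$, its second derivative in $\delta$ is bounded by the integrable function $C(1+N)^22^N$, where $N$ is the number of events. Hence $u_0\le C\delta$ and $e_0\le C\delta^2$.

Next, $u_k\le Ru_{k-1}+2\delta R^{k/2}$, so $u_k\le C\delta R^k$ uniformly in $k$. In particular $Ru_{k-1}\le1$ for $k\le K$.

Expand $(Q_{k-1}^\pm)^{\otimes R}$ in powers of $Q_{k-1}^\pm-P_{k-1}$. The terms of degree at least two have total norm at most
$$(1+u_{k-1})^R-1-Ru_{k-1}\le(Ru_{k-1})^2.$$
The difference of the two linear terms is within $Re_{k-1}$ of $2\delta X_kP_k$. Evaluating the two increments at $P_k$ instead of the actual laws causes an error of at most $4\delta\tau_kRu_{k-1}$. By (9),
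$$e_k\le Re_{k-1}+2(Ru_{k-1})^2+4\delta\tau_kRu_{k-1}\le Re_{k-1}+C\delta^2R^{2k}.$$
Therefore $e_K\le C\delta^2p^2$. With (8),
$$\chi:=\tfrac12\|Q_K^+-Q_K^-\|\le\delta\sqrt p\,e^{-(2g-1)}+C\delta^2p^2.$$

If $\chi>0$, we add a last stage. Under $B_\pm$, with probability $\chi/(1+\chi)$, replace all $p$ periods by a draw from $(Q_K^\mp-Q_K^\pm)_+/\chi$. Both laws then equal $\max(Q_K^+,Q_K^-)/(1+\chi)$.

*Step 4: the windows.* The replaced blocks are nested or disjoint, and the maximal ones are the windows. If $\nu=1$, they are chosen by coins independent of the stream.

A block of level $k$ is replaced with probability at most $(1+o(1))2\pi_k/\nu$, uniformly in $k$. For $\nu=2$ this holds because the mean of $f_k^\pm$ under the current law is at most $1+KRu_{k-1}=1+o(1)$. By (8), the contribution of stages $1,\dots,K$ to $\mathbb E\sum_j\sqrt{\ell_j}$ is at most
$$(1+o(1))\sum_{k=1}^K\frac p{R^k}\,R^{k/2}\,\frac{2\pi_k}\nu=(1+o(1))\frac{2p\delta}{\nu K}\sum_{k=1}^Ks_{k-1}\le(1+o(1))\frac{p\delta}{\nu g}.$$
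The last stage adds at most $\chi\sqrt p=o(p\delta/g)$. Every window has length at least $R\to\infty$, so $\sqrt{\ell_j}$ may be replaced by $\sqrt{1+\ell_j}$. ∎

**Proof of Theorem 3.** Choose $\eta'\in(0,\eta)$ such that $c':=c(1-2\eta')/(1-2\eta)<1$. We have $\log\log(1/\delta)\sim\log\log(1/\beta)$ and $p=\beta^{-o(1)}=o(\beta L)$.

Apply Proposition 1 independently to the first $\lceil(1-2\eta')L/p\rceil$ blocks of $p$ periods. Split the remaining periods into two stretches, each of length at most $\eta'L+1$. Under $B_+$, refill the first stretch with an independent stream of parameter $B_-$. Under $B_-$, refill the second with an independent stream of parameter $B_+$. The two observed laws are now identical.

It remains to check the two constraints. Let $Y$ be the sum of $\sqrt{1+\ell_j}$ over the windows that come from Proposition 1. Then $\mathbb EY\le(c'+o(1))\beta L$. Since $Y$ is a sum of independent terms in $[0,2p]$,
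$$\operatorname{Var}Y\le2p\,\mathbb EY=o(\beta^2L^2).$$
So $Y\le(1+c')\beta L/2$ with probability tending to one. On this event these windows have total length at most $\sqrt p\,Y=o(L)$. The one remaining window has length at most $\eta'L+1$, and it adds $O(\sqrt L)=o(\beta L)$ to $\sum_j\sqrt{1+\ell_j}$.

Thus both constraints hold with probability tending to one. When either fails, leave the stream untouched. This changes each law by $o(1)$ in total variation. The decision depends only on the windows, so an oblivious contamination stays oblivious. ∎

**Proof of Theorem 4.** Treating the cases $\ell\le\beta^{-4}$ and $\ell>\beta^{-4}$ separately gives
$$\varphi(\ell)\le(\sqrt\ell+\beta^2\ell)\sqrt{2\,\mathrm{LL}(\beta^{-4})}.$$
Hence, uniformly over $\mathcal A_\nu(\eta,\beta)$,
$$w\le(1+o(1))\bar\beta L,\qquad m+\sqrt L=o(\bar\beta L).\tag{10}$$
Take expectations in (4), pass to the limit, and then let $\epsilon\downarrow0$. This proves the upper bound.

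For the lower bound, apply Theorem 3 with $v=I(B)^{-1}a/\sigma(B)$. Then $\theta(B_+)-\theta(B_-)=2\delta\sigma(B)$. If the two observed laws are at total variation distance $o(1)$, the two risks of any estimator sum to at least $(1-o(1))\,2\delta\sigma(B)$. Let $c\uparrow1$ and take the supremum over interior points $B$, which are dense in $\mathcal B$. ∎

**Proof of Corollary 1.** We may assume $c>0$. Take $\beta=\max(\alpha_L,L^{-1/4})$. By (10), such estimators would have risk at most $(c+o(1))\nu\bar\beta\max_{\mathcal B}\sigma/(1-2\eta)$ over $\mathcal A_\nu(\eta,\beta)$. This contradicts Theorem 4. ∎

**Proof of Corollary 2.** Let $c>1$. Since $d^*\to0$, eventually $\underline d\ge cd^*$ for the pairs considered. Apply Theorem 1 with $x=\beta\sqrt L\to\infty$. By (10), its lower bound is positive if $\epsilon$ is small enough. For $c<1$, (3) gives $d(B_+,B_-)\sim2\delta=cd^*$, and the claim follows from Theorem 3. ∎

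## C Proof of Supporting Lemmas

**Proof of Lemma 1.** (i) Suppose that the increment bounds hold up to time $t-1$. Since $\psi$ is increasing, $Z_{t-1}\in[D_t,U_t]$. So $Z_t$ is the projection of $Z_{t-1}+y_t$ onto this nonempty interval, and the bounds hold up to time $t$. This description also shows that $F$ is odd.

The right side of (1) is nondecreasing in $Z_0,\dots,Z_{t-1},y_t$ and is 1-Lipschitz in $y_t$. Adding a constant to all of $Z_0,\dots,Z_{t-1}$ adds the same constant to it. Consequently:

(∗) If two paths differ by at most $x$ at all times up to $t$, and their inputs agree after $t$, then they differ by at most $x$ at all later times.

Monotonicity and the Lipschitz property follow.

(ii) Suppose that the inputs on $(s,s+k]$ are replaced by zeros. The new path stays at $Z_s$ on this interval, while the old one stays within $\psi(k)$ of $Z_s$. Now apply (∗). Trailing zeros do not move the path. Leading zeros only add constraints weaker than the one from the last time of the initial constant stretch.

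(iii) We first show that $|Z_t-Z_s|<\psi(t-s)$ whenever $s<i\le t$. If not, by oddness we may assume that $Z_t-Z_s=\psi(t-s)$. For $r<s<u\le t$, part (i) gives
$$Z_u\ge Z_t-\psi(t-u)>Z_s>Z_r-\psi(u-r).\tag{11}$$
Put $Z'_s=Z_s$ and $Z'_u=Z_s+F(y_{(s,u]})$. This path satisfies (1) with bounds $D'_u,U'_u$ that use only times from $s$ onwards.

We claim that $Z_u\le Z'_u$ on $[s,t]$. Suppose this holds before time $u$. Then $Z_u\le U_u\le U'_u$. Also $Z_u\le\max\{D_u,Z_{u-1}+y_u\}$, and by (11) this stays true when the terms with $r<s$ are removed from $D_u$. Hence $Z_u\le\max\{D'_u,Z'_{u-1}+y_u\}$, which proves the claim. At $u=t$ it gives $F(y_{(s,t]})\ge\psi(t-s)$, contrary to the hypothesis.

For $t\ge i$, write $[D_t,U_t]=\mathcal K_t\cap\mathcal K'_t$. Here $\mathcal K_t$ collects the constraints from times $s<i$, and $\mathcal K'_t$ those from times $i\le s<t$, with $\mathcal K'_i=\mathbb R$. We have shown that $Z_t$ is interior to $\mathcal K_t$. It is therefore the projection of $Z_{t-1}+y_t$ onto $\mathcal K'_t$ alone.

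Now add a small $x$ to $y_i$. By induction on $t\ge i$, both the point to be projected and $\mathcal K'_t$ shift by $x$, while $\mathcal K_t$ is unchanged and contains $Z_t+x$. So the new path is $Z_t+x$ for all $t\ge i$. ∎

**Proof of Lemma 2.** (i) We drop the block index. Under $\bar P$, the variable $\omega$ is uniform and $\Lambda=G^{-1}(\omega)$ almost surely. The two block laws have densities $1\pm\tanh(\Lambda/2)$ with respect to $\bar P$. So $\omega$ has density $1+q$ under $B$ and $1-q$ under $B'$, where $q=\tanh(G^{-1}/2)$ is nondecreasing. This gives both dominations and shows that both means equal
$$\mu=\int_{1/2}^1[\Phi^{-1}(u)]_M\,\{q(u)-q(1-u)\}\,du.\tag{12}$$
The integrand is nonnegative.

(ii) Choose $M\ge1$ such that $\mathbb E(X[X]_M)>1-\epsilon$ for a standard normal $X$. Consider any sequence of block lengths and pairs with $h\to\infty$ and $0<d\le1/h$. We have
$$\Lambda=\sum_i\log\frac{\lambda_B}{\lambda_{B'}}(t_i)-h\int_0^1(\lambda_B-\lambda_{B'}),\qquad \Big\|\log\frac{\lambda_B}{\lambda_{B'}}\Big\|_\infty=O(d).$$
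Under either parameter, $\Lambda$ has mean $O(hd^2)$, variance $hd^2(1+O(d))$, and $k$th cumulant $O(hd^k)$ for each $k\ge3$. Thus, under $\bar P$, the ratio $\Lambda/(\sqrt h\,d)$ converges in law to $N(0,1)$. Since $\sqrt h\,d\to0$, we get $2q(u)/(\sqrt h\,d)\to\Phi^{-1}(u)$ for $u\in(0,1)$. Fatou's lemma in (12) gives
$$\liminf\frac{2\mu}{\sqrt h\,d}\ge\mathbb E(X[X]_M)>1-\epsilon.$$
So there is an $h$ for which $\mu\ge(1-\epsilon)\sqrt h\,d/2$ whenever $d\le1/h$. Fix this $h$.

The pairs with $d\ge1/h$ form a compact set. Along a convergent sequence of such pairs, the law of $\Lambda$ under $\bar P$ converges weakly. The limit is nondegenerate because the limiting parameters are distinct. Hence $q$ converges almost everywhere to a nonconstant nondecreasing function, and Fatou's lemma in (12) gives $\liminf\mu>0$. So $\mu$ is bounded away from zero on this set, and (ii) holds for every small enough $d_0$.

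(iii) By Cauchy–Schwarz and (3), $|\theta(B)-\theta(B')|\le(1+O(d))\,\sigma(B)\,d(B,B')$. The same holds with $\sigma(B')$. Decrease $d_0$ if necessary. ∎

**Proof of Lemma 3.** If the nonzero coordinates had law $\Gamma$, then $\mathbb EF$ would be zero, because $F$ is odd. We change their laws from $\Gamma$ to $Q$ one at a time, using a coupling $Y_0\le Y$ with $Y_0\sim\Gamma$ and $Y\sim Q$. It suffices to show that each change raises $\mathbb EF$ by at least $(1-\epsilon)\mu$.

Consider the change at coordinate $i$, and let $z$ be the current vector with $z_i$ set to zero. Define the event
$$\mathcal E=\big\{|F(z_J)|\ge\psi(|J|)-M\ \text{ for some interval }J\ni i\big\}.$$
Off $\mathcal E$, Lemma 1(i) and (iii) show that $F$ has slope one in coordinate $i$ throughout $[-M,M]$. On $\mathcal E$ it is still nondecreasing. The gain is therefore at least $\mu(1-\mathbb P(\mathcal E))$, and it remains to show that $\mathbb P(\mathcal E)\le\epsilon$.

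*One interval.* Let $|J'|=k$. By the coupling and Lemma 1(i), $0\le\mathbb EF(z_{J'})\le\mu k$. Each coordinate has variance at most $1+2M\mu$, because $Y^2\le Y_0^2+2M(Y-Y_0)$.

Given the past, each increment of the Doob martingale of $F(z_{J'})$ is a centred 1-Lipschitz function of one coordinate. It is thus bounded by $2M$ and has conditional variance at most $1+2M\mu$. Freedman's (1975) inequality gives
$$\mathbb P\big(|F(z_{J'})-\mathbb EF(z_{J'})|\ge x\big)\le2\exp\Big\{-\frac{x^2}{2(k+2M\mu k+2Mx)}\Big\}.\tag{13}$$

*Rounding.* Choose $\rho\in(0,1/4)$ with $(1-2\sqrt\rho)(1+\epsilon)\ge1+\epsilon/2$. Let $J=(s,t]\ni i$ satisfy $2^j\le|J|<2^{j+1}$. Round $s$ up and $t$ down to multiples of $\lceil\rho2^j\rceil$. This removes fewer than $\rho|J|$ indices at each end and leaves an interval $J'$ of size $k\ge|J|/2$. For given $i$ and $j$, there are at most $(4/\rho+1)^2$ possible intervals $J'$.

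Since $\psi(x)/\sqrt x$ is nondecreasing, Lemma 1(ii) gives
$$|F(z_J)-F(z_{J'})|\le2\sqrt\rho\,\psi(|J|).$$
Let $A\ge2M/\epsilon$. If $J$ witnesses $\mathcal E$, then $F(z_{J'})$ deviates from its mean by at least
$$x=x_0+\epsilon\mu k/2,\qquad\text{where } x_0=A\sqrt k+(1+\epsilon/2)\varphi(k).$$

*Summing over scales.* Put $b=2M+4M/\epsilon$, so that $2M\mu k+2Mx\le bx$. The function $x^2/(k+bx)$ increases in $x$. By (13), the deviation above has probability at most
$$p_A(k)=2\exp\Big\{-\frac{x_0^2}{2(k+bx_0)}\Big\}.$$
Consequently,
$$\mathbb P(\mathcal E)\le(4/\rho+1)^2\sum_{j\ge0}\ \max_{2^{j-1}\le k<2^{j+1}}p_A(k).$$
For each $k$, $p_A(k)$ decreases to zero as $A\to\infty$. Moreover,
$$p_A(k)\le p_0(k)=(\log k)^{-(1+\epsilon/2)^2+o(1)}\qquad(k\to\infty),$$
so the series is dominated by a convergent one and tends to zero as $A\to\infty$. It does not depend on $Q$, $n$, $n_0$ or $i$. Choosing $A$ large gives $\mathbb P(\mathcal E)\le\epsilon$. ∎
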